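# Dynamic Pricing with Additive Elastic Demand: Short Proofs of Hardness and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts one price per period, and each price changes the number of customers in the next period by an additive amount. Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan showed that maximizing revenue in the deterministic version of this model is weakly NP-hard, and presented a fully polynomial time approximation scheme. We give short, self-contained proofs of both results.

Hardness follows from one identity for instances in which each relevant price equals the number of customers it drives away. Like the original result, it holds when the data do not vary over time. The pseudo-polynomial algorithm and the approximation scheme follow from one induction. Under the original assumption that an oracle returns the best price in each price interval, the scheme takes $O(kT^2/\epsilon)$ arithmetic operations for $T$ periods and $k$ intervals.

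## 1 Introduction

A high price may earn more today and leave fewer customers for tomorrow. Grigoriev et al. [3] introduced several models of this trade-off. Their main result determines the complexity of the deterministic additive model: it is solvable in pseudo-polynomial time, it is NP-hard, and it has a fully polynomial time approximation scheme (FPTAS) [3, Theorems 1–3]. We reprove these three statements. The only outside result that we use is the NP-completeness of exact cover.

**Problem definition.** An instance has periods $0,\dots,T-1$, a positive integer number $C_0$ of initial customers, and integer *levels of change*
$$C_0\ge\Delta_1\ge\dots\ge\Delta_k\ge-C_0.$$
For each period $t$, the input lists a reservation price distribution $F_t$ and *breakpoints* $0\le\beta_{1,t}\le\dots\le\beta_{k-1,t}$. The breakpoints divide the prices into the intervals
$$I_{1,t}=[0,\beta_{1,t}],\quad I_{2,t}=(\beta_{1,t},\beta_{2,t}],\quad\dots,\quad I_{k,t}=(\beta_{k-1,t},\infty).$$
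Posting a price $\pi_t\in I_{i,t}$ leads to $C_{t+1}=C_t+\Delta_i$ customers. A solution $\pi=(\pi_0,\dots,\pi_{T-1})$ is *feasible* if $C_0,\dots,C_T\ge0$. Its expected revenue is
$$R(\pi)=\sum_{t=0}^{T-1}\pi_t\,(1-F_t(\pi_t))\,C_t,$$
and $\mathrm{OPT}$ denotes the maximum over all feasible solutions. The price zero always gives the largest change $\Delta_1$. A feasible solution therefore exists exactly when $C_0+T\Delta_1\ge0$, which we assume.

As in [3], an oracle supplies for every nonempty $I_{i,t}$ a *level price*, which maximizes $p(1-F_t(p))$ over $p\in I_{i,t}$, together with the maximum $\bar\pi^*_{i,t}\ge 0$. Replacing a price by the level price of its interval changes no customer count and loses no revenue. We therefore consider only solutions made of level prices. Running times count arithmetic operations and oracle calls. For bit complexity, the oracle's answers are regarded as rational numbers in the input.

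**Previous work.** The only earlier proofs known to us are those in [3]. Hardness is proved there by a reduction from knapsack, with two prices per item and a separate exponential scale for each item. Three exchange lemmas show that an optimal solution sorts its prices, repeats no item, and omits no item. The knapsack value is then read from a block of bits of the revenue. The approximation scheme in [3] rounds the customer counts, distinguishes two cases for the rounding unit, and keeps $O(T^2/\epsilon)$ counts per period.

Our tools are classical. The encoding of sets as numbers is from Karp's reduction of exact cover to knapsack [4], and adding a large constant to all numbers is a standard device. The sum-of-squares identity in Section 2.2 is familiar from scheduling jobs whose weights equal their processing times; see Eastman, Even and Isaacs [2] and the hardness results in [1, 5]. The trimming rule in Section 2.3 is Sahni's interval partitioning [6]. Woeginger [7] gives a general theory of trimming dynamic programs.

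**Our contribution.** The main simplification is a new reduction, in which the revenue does not depend on the order of the prices and prices may be repeated freely. One formula evaluates every feasible solution, so nothing has to be proved about the structure of an optimal one. The instances keep the restrictions of those in [3]: the data are the same in all periods, the number of customers never grows, and every customer buys at every usable price.

For the FPTAS, we group revenues and keep customer counts exact. This removes the case distinction and saves a factor $T$ in the running time. It also avoids a feasibility problem in the rounding of [3], described at the end of Section 2.3. The other results of [3], including those on multiplicative and stochastic demand, are not treated here.

## 2 The deterministic additive model

### 2.1 A pseudo-polynomial time algorithm

A *state at time $t$* is a pair $(c,r)$ such that some feasible solution has $C_t=c$ and earns $r$ in periods $0,\dots,t-1$. Later periods earn nonnegative amounts, so every state has $r\le\mathrm{OPT}$. For $t<T$, the *successors* of $(c,r)$ are the pairs
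$$(c+\Delta_i,\; r+\bar\pi^*_{i,t}\,c)$$
for which $I_{i,t}$ is nonempty and
$$c+\Delta_i\ge0,\qquad c+\Delta_i+(T-t-1)\Delta_1\ge0. \tag{1}$$
Condition (1) says that choosing level $i$ now and the price zero afterwards is feasible. Since $\Delta_1$ is the largest change, it holds exactly when level $i$ has some feasible continuation. Thus every state at time $t<T$ has a successor, and all its successors are states at time $t+1$.

The dynamic program starts with $L_0=\{(C_0,0)\}$. For $t=1,\dots,T$, it forms the list $N_t$ of all successors of states in $L_{t-1}$, and keeps a sublist $L_t$ of $N_t$. Each state has a pointer to its predecessor. The output is the solution traced back from a state of largest revenue in $L_T$. Our two algorithms differ only in the choice of $L_t$.

**Lemma 1.** *Let $\delta\ge0$. Suppose that, for every $t$ and every $(c,r)\in N_t$, some $(c',r')\in L_t$ has $c'\ge c$ and $r'\ge r-\delta$. Then the output has revenue at least $\mathrm{OPT}-T\delta$.*

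*Proof.* Let $(c_t^*,r_t^*)$, $t=0,\dots,T$, be the states of an optimal solution. We show by induction that $L_t$ contains a state $(c,r)$ with $c\ge c_t^*$ and $r\ge r_t^*-t\delta$. This holds for $t=0$.

Given such a state at time $t<T$, take the level $i$ that the optimal solution uses in period $t$. Condition (1) holds for $c_t^*$, and hence for $c$. The resulting successor satisfies
$$c+\Delta_i\ge c_{t+1}^*,\qquad r+\bar\pi^*_{i,t}\,c\ \ge\ r_t^*-t\delta+\bar\pi^*_{i,t}\,c_t^*=r_{t+1}^*-t\delta.$$
Passing from $N_{t+1}$ to $L_{t+1}$ loses no customers and at most $\delta$ in revenue. □

Write $\Delta_{\max}=\max\{1,|\Delta_1|,|\Delta_k|\}$.

**Theorem 1.** *Given the level price oracle, the deterministic additive model can be solved exactly in $O(kT^2\Delta_{\max})$ time.*

*Proof.* For each customer count that occurs in $N_t$, keep one state of largest revenue. Lemma 1 applies with $\delta=0$. All counts are integers within $T\Delta_{\max}$ of $C_0$, so each of the $T$ steps handles $O(kT\Delta_{\max})$ successors. □

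### 2.2 NP-hardness

The exact cover problem asks whether a given family of subsets $A_1,\dots,A_n$ of a finite set $U$ has a subfamily that partitions $U$. It is NP-complete [4]. We may assume that $U=\{0,\dots,T-1\}$ with $T\ge2$, that the sets are distinct, and that the empty set is among them. Put
$$a_i=\sum_{e\in A_i}(T+1)^e,\qquad B=\sum_{e\in U}(T+1)^e,$$
and number the sets so that $0=a_1<\dots<a_n\le B$.

An exact cover has at most $T$ nonempty sets, and can be padded to exactly $T$ sets with copies of the empty set. Adding $T$ of the numbers $a_i$ in base $T+1$ produces no carry, so digit $e$ of the sum counts how often $e$ is covered. Hence
$$\text{an exact cover exists}\iff x_0+\dots+x_{T-1}=B\ \text{ for some }x_0,\dots,x_{T-1}\in\{a_1,\dots,a_n\}. \tag{2}$$

Let $M=B^2$. The pricing instance has $T$ identical periods and $k=n+1$ levels, with
$$C_0=TM+B,\qquad \beta_{i,t}=-\Delta_i=M+a_i\quad(1\le i\le n),\qquad \Delta_{n+1}=-C_0.$$
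Reservation prices are uniform on $[C_0,2C_0]$. Every customer thus buys at any price up to $C_0$, and for $i\le n$ the level price is the breakpoint $M+a_i$. All numbers have $O(T\log T)$ bits, and the construction takes polynomial time.

Level $n+1$ cannot be used, because it loses $C_0$ customers and each of the other $T-1\ge1$ periods loses at least one more. The solutions to consider are therefore those with
$$\pi_t=M+x_t,\qquad x_t\in\{a_1,\dots,a_n\},\qquad C_{t+1}=C_t-\pi_t.$$
The customer count decreases, so such a solution is feasible exactly when
$$C_T=B-\sum_t x_t\ \ge\ 0. \tag{3}$$
In particular, taking all $x_t=0$ is feasible. Define the threshold $K=C_0^2+TM^2+2MB$.

**Lemma 2.** *A feasible solution made of level prices has $2R(\pi)\ge K$ if and only if $C_T=0$.*

*Proof.* Squaring $C_{t+1}=C_t-\pi_t$ gives $2\pi_tC_t=C_t^2-C_{t+1}^2+\pi_t^2$. Summing over $t$ and substituting $\sum_t x_t=B-C_T$, we obtain
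$$2R(\pi)=C_0^2-C_T^2+\sum_t(M+x_t)^2=K+\sum_t x_t^2-C_T\,(2M+C_T).$$
If $C_T=0$, this is at least $K$. Otherwise the integer $C_T$ is at least $1$. By (3) we have $\sum_t x_t^2\le(\sum_t x_t)^2\le B^2=M$, and so $2R(\pi)\le K+M-2M<K$. □

**Theorem 2.** *The deterministic additive model is NP-hard. This holds even if the breakpoints and reservation price distributions are constant over time, all levels of change are negative, and every customer buys at every price that occurs in a feasible solution.*

*Proof.* By Lemma 2, $\mathrm{OPT}\ge K/2$ if and only if some feasible solution has $C_T=0$. By (3) and (2), this happens if and only if an exact cover exists. □

Together with Theorem 1, this shows that the problem is weakly NP-hard.

### 2.3 A fully polynomial time approximation scheme

We return to general instances and to the dynamic program of Section 2.1.

**Theorem 3.** *Given the level price oracle, the deterministic additive model has an FPTAS. For $0<\epsilon<1$, a feasible solution with revenue at least $(1-\epsilon)\mathrm{OPT}$ can be found in $O(kT^2/\epsilon)$ time.*

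*Proof.* Let $m=\lceil T/\epsilon\rceil$. At step $t$, let $\rho_t$ be the largest revenue of a state in $N_t$. Partition $[0,\rho_t]$ into $m$ intervals of equal length, or use a single interval if $\rho_t=0$. Group the states of $N_t$ by the interval that contains their revenue, and from each nonempty group keep one state with the most customers.

Since $\rho_t\le\mathrm{OPT}$, revenues in a group differ by at most $\delta=\mathrm{OPT}/m$. By Lemma 1, the output has revenue at least $(1-T/m)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

Each step handles at most $km$ successors and finds the group of each by one division and rounding. The total time is thus $O(kmT)=O(kT^2/\epsilon)$. Every stored revenue is a sum of at most $T$ terms $\bar\pi^*_{i,t}c$ with integers $0\le c\le TC_0$, so all numbers have polynomial bit length. □

We close with the reason for keeping the customer counts exact. The proof of [3, Theorem 3] replaces $C_0$ and $\Delta_i$ by $\lfloor C_0/\Lambda\rfloor$ and $\lfloor\Delta_i/\Lambda\rfloor$, and needs an optimal solution to remain feasible after this rounding. That can fail. Take $C_0=1$, $(\Delta_1,\Delta_2)=(0,-1)$, $\beta_{1,t}=0$, and reservation prices uniform on $[1,2]$, so that $\mathrm{OPT}=1$. The prescribed unit is $\Lambda=\epsilon/T^2$. If $1/\Lambda$ is not an integer, then $\lfloor1/\Lambda\rfloor+\lfloor-1/\Lambda\rfloor=-1$, and the rounded instance allows only the price zero. Theorem 3 shows that the statement in [3] is nevertheless correct.
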